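# Minimax Estimation of Predictive Distributions from Sparse to Dense Functional Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* The predictive distribution of a Gaussian trajectory is its conditional law given the subject's noisy measurements. It depends on population quantities that must be learned from other subjects. This paper determines how accurately it can be learned from $n$ training subjects with $m$ measurements each, when the new subject has $M$ measurements and the paths have Sobolev smoothness $\alpha>1/2$. Minimax risks are obtained up to constant factors, for all $(n,m,M)$, for three targets: the predictive distribution of the whole trajectory in the $2$-Wasserstein metric, that of future measurements in total variation, and the predicted trajectory. The mean, covariance, error variance and design density are unknown, and no eigengap is assumed. For sparse data the squared Wasserstein risk is $n^{-2\alpha/(4\alpha+3)}$, polynomially larger than the risk $n^{-2\alpha/(2\alpha+1)}$ for the center of the distribution. Two sharp thresholds in $M$ follow. Beyond the first, correct conditional coverage of all prediction regions is impossible. Beyond the second, no estimate of the predictive distribution has a better Wasserstein rate than a point mass that ignores the training sample.

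## 1. Introduction

### 1.1 Perspective and earlier work

In a longitudinal study, a subject's own measurements seldom determine the underlying trajectory. The PACE method of Yao, Müller and Wang (2005) therefore estimates the mean and covariance from all subjects and inserts them into the Gaussian conditional expectation. Gajardo, Dai and Müller (2021) argued that the proper target is the entire conditional law, the *predictive distribution*, which can be estimated consistently even when the trajectory cannot.

They also proved that estimated predictive distributions, truncated to finitely many components, contract to the trajectory of a new subject as its number $M$ of measurements grows. This result requires distinct eigenvalues. It also requires that $M$ times the uniform covariance estimation error tend to zero, which for sparse training data means $M=o\{(n/\log n)^{1/3}\}$. They give no lower bounds. Thus it was left open how well a predictive distribution can be estimated, and when it quantifies uncertainty correctly.

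Much more is known about population quantities. Sparse to dense transitions for the mean and covariance were studied by Cai and Yuan (2010, 2011), Li and Hsing (2010) and Zhang and Wang (2016), and recently by Gupta and Sriperumbudur (2026) and Belhakem (2026). Yan and Yao (2026) found minimax rates for eigenfunctions and principal subspaces of growing order under eigengap conditions.

These results do not determine the rates for predictive distributions. The conditional law involves the inverse of an $M\times M$ matrix, and the Wasserstein metric involves square roots of covariance operators. Both operations magnify errors in directions of small variance. Related questions about point prediction arise for empirical Bayes rules (Efron and Morris, 1972; Matsuda, 2024) and for kriging with a misspecified covariance (Stein, 1999). I am not aware of a minimax theory for predictive distributions of functional data.

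### 1.2 Contributions and outline

This paper gives matching upper and lower bounds, with no logarithmic gap and no relation imposed between $n$, $m$ and $M$, for (1) the predicted trajectory; (2) its full, untruncated predictive distribution; and (3) the joint predictive distribution of future measurements.

The main tool is an estimate of the covariance with small *relative* error at every resolution. This controls a Gaussian divergence at each noise level of an auxiliary white noise experiment. The divergence at noise level $1/M$ governs targets (1) and (3), and its integral over all smaller noise levels governs target (2).

Section 2 introduces the model and treats the predicted trajectory, for which Gaussianity is not needed. The main results are in Sections 3 and 4, and Section 5 discusses them. The estimator and all proofs are in the Supplement.

## 2. Predicted Trajectories from Sparse to Dense Sampling

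Let $X_1,\dots,X_n,X^*$ be independent copies of a process $X$ on $[0,1]$ with mean $\mu$ and covariance $\Gamma$. The training data are the times $T_{ij}$ and the values
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i\le n,\ j\le m,$$
where $m\ge2$. The new subject has values $\mathbf Y^*\in\mathbb R^M$, generated in the same way at times $\mathbf T^*=(T_1,\dots,T_M)$, where $M\ge1$.

Write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_\alpha$ for the norm of the Sobolev space $H^\alpha[0,1]$, $\alpha>1/2$. The assumptions are as follows.

**(X1)** Times, errors and trajectories are independent. The times are i.i.d. with an unknown density $f$ satisfying $f_0\le f\le f_1$, where $0<f_0\le1\le f_1$.

**(X2)** $E\|X\|_\alpha^2\le L$. The errors are i.i.d. with mean zero and variance $\sigma^2$, where $0<\sigma_0\le\sigma\le\sigma_1$.

**(X3)** The process and the errors are Gaussian.

Let $\Theta$ be the set of $\theta=(\mu,\Gamma,\sigma)$ allowed by (X2). Suprema in minimax risks are over $\theta\in\Theta$ and $f$ as in (X1). Infima are over all measurable functions of the training data and the data of the new subject. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha,L,\sigma_0,\sigma_1,f_0,f_1$.

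Identify kernels with their integral operators and put $Sg=(g(T_1),\dots,g(T_M))^T$. Under (X3), the predictive distribution of $X^*$ is $\mathcal G^*=N(\tilde X,\Xi)$, where
$$\Sigma=S\Gamma S^*+\sigma^2I,\quad A=\Gamma S^*\Sigma^{-1},\quad \tilde X=\mu+A(\mathbf Y^*-S\mu),\quad \Xi=\Gamma-AS\Gamma. \tag{2.1}$$

Let $r=2\alpha/(2\alpha+1)$, and for $\tau\ge1$ define
$$d_\tau=\tau^{1/(2\alpha+1)},\qquad a_\tau=\frac{d_\tau(m+\tau)}{nm^2},\qquad \rho(\tau)=\frac{d_\tau^{1-2\alpha}}{n}+a_\tau^{\,r}. \tag{2.2}$$
The number of components that $M$ measurements can resolve is of order $D=d_M$. Smoothing those measurements alone recovers $X^*$ with squared error of order $M^{-r}=D^{-2\alpha}$. Finally, put
$$\bar D=\min\{n,(nm^2)^{1/(4\alpha+3)}\},\qquad \bar M=\bar D^{2\alpha+1}. \tag{2.3}$$

The first result concerns the center of $\mathcal G^*$. Its risk equals the excess prediction error $E\|\hat X-X^*\|^2-E\|\tilde X-X^*\|^2$.

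**Theorem 1.** *Under (X1)–(X3), for all $n\ge1$, $m\ge2$ and $M\ge1$,*
$$\mathcal R_{\rm c}:=\inf_{\hat X}\sup E\|\hat X-\tilde X\|^2\asymp\min\{M^{-r},\rho(M)\}.$$

For $M\le\bar M$ and $n$ above a constant, the upper bound is attained by inserting the estimator $\hat\theta$ of Section S.1 into (2.1). The same $\hat\theta$ attains the bounds of Sections 3 and 4.

The rate is not monotone in $M$. For bounded $m$ it equals $\min\{M^{-r},(M^{2-r}/n)^r\}$, which increases up to $M\asymp\bar M$ and decreases afterwards. Additional measurements allow the oracle predictor to use components that the training sample has not yet revealed.

**Proposition 1.** *Replace (X3) by the conditions $E\|X\|_\alpha^4+E\epsilon^4\le L'$ and*
$$E(c+\langle u,X\rangle)^4\le L'\{E(c+\langle u,X\rangle)^2\}^2\qquad(c\in\mathbb R,\ u\in L^2).$$
*Then the upper bound of Theorem 1 holds for the best linear predictor $\tilde X$ in (2.1), with a constant that also depends on $L'$.*

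## 3. Predictive Distributions of Gaussian Trajectories

Let $\mathcal W_2$ be the $2$-Wasserstein distance between probability measures on $L^2[0,1]$. The estimators below need not be Gaussian.

**Theorem 2.** *Under (X1)–(X3), for all $n\ge1$, $m\ge2$ and $M\ge1$,*
$$\mathcal R_{\rm W}:=\inf_{\hat{\mathcal G}}\sup E\,\mathcal W_2^2(\hat{\mathcal G},\mathcal G^*)\asymp\min\Big\{M^{-r},\ \frac{D^{1-2\alpha}}n+(nm^2)^{-2\alpha/(4\alpha+3)}\Big\}.$$

For bounded $m$ and $M$, this gives $\mathcal R_{\rm W}\asymp n^{-2\alpha/(4\alpha+3)}$, while $\mathcal R_{\rm c}\asymp n^{-r}$. The Wasserstein exponent stays below $1/2$ however smooth the paths are. The cause is a large number of weak components, which contribute to the predictive uncertainty but hardly move the predicted curve.

The upper bound passes to the image of $\mathcal G^*$ under any given linear map of norm at most one. Examples are the scores in a given orthonormal system and the linear predictor $\langle\beta,X^*\rangle$ for a given slope with $\|\beta\|\le1$.

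Comparing the terms in Theorems 1 and 2 gives the following threshold.

**Corollary 1.** *Along any sequence $(n,m,M)$, the statements $\mathcal R_{\rm W}=o(M^{-r})$, $\mathcal R_{\rm c}=o(M^{-r})$ and $M=o(\bar M)$ are equivalent.*

For $M\ge\bar M$, a point mass at a smoother of the new subject's own data is rate optimal. Bounded second derivatives of $\mu$ and $\Gamma$, as assumed by Gajardo, Dai and Müller (2021), imply $E\|X\|_1^2<\infty$. For $\alpha=1$ and sparse training data, $\bar M\asymp n^{3/7}$, which is polynomially larger than the range of $M$ that they cover.

## 4. Predictive Distributions of Future Measurements

A small Wasserstein distance does not guarantee the coverage of prediction regions. Suppose that the new subject will be measured at $M$ further times $\mathbf T^+$, drawn independently from $f$ and known in advance. Let $\mathcal F^*$ be the conditional law of the future values $\mathbf Y^+$ given $(\mathbf Y^*,\mathbf T^*,\mathbf T^+)$. For an estimate $\hat{\mathcal F}$,
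$${\rm TV}(\hat{\mathcal F},\mathcal F^*)=\sup_{\mathcal C}\big|\hat{\mathcal F}(\mathcal C)-P(\mathbf Y^+\in\mathcal C\mid\text{all observed data})\big|$$
is the largest difference between nominal and conditional coverage over all prediction regions $\mathcal C$.

**Theorem 3.** *Under (X1)–(X3), for all $n\ge1$, $m\ge2$ and $M\ge1$,*
$$\mathcal R_{\rm TV}:=\inf_{\hat{\mathcal F}}\sup E\,{\rm TV}^2(\hat{\mathcal F},\mathcal F^*)\asymp\min\{1,M\rho(M)\}.$$
*In particular, all prediction regions can be given asymptotically correct conditional coverage, uniformly over the model, if and only if $M\rho(M)\to0$.*

For $\alpha=1$ and sparse training data, the condition is $M=o(n^{6/17})$. Between $n^{6/17}$ and $n^{3/7}$, the Wasserstein error is negligible on the scale $M^{-r}$, and yet uniform calibration is impossible. The table summarizes two common designs.

| | $m$ bounded | $M=m$ |
|---|---|---|
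| $\mathcal R_{\rm c}$ | $M^{-r}\wedge(M^{2-r}/n)^r$ | $m^{-r}\wedge n^{-r}m^{-r^2}$ |
| $\mathcal R_{\rm W}$ | $M^{-r}\wedge n^{-2\alpha/(4\alpha+3)}$ | $m^{-r}\wedge(nm^2)^{-2\alpha/(4\alpha+3)}$ |
| $\mathcal R_{\rm TV}\to0$ if and only if | $M=o(n^{r/(1+2r-r^2)})$ | $m=o(n^{r/(1-r^2)})$ |
| $\mathcal R_{\rm W}=o(M^{-r})$ if and only if | $M=o(n^{(2\alpha+1)/(4\alpha+3)})$ | $m=o(n^{2\alpha+1})$ |

## 5. Discussion and Concluding Remarks

For mean estimation, denser sampling stops improving the rate at $m\asymp n^{1/(2\alpha)}$ (Cai and Yuan, 2011). The column $M=m$ of the table shows no change at that point. Predictive distributions have their own transitions, because the target depends on finer features of the covariance as the new subject is measured more often.

The lower bounds use centered processes of finite rank, a uniform design and a known error variance. Not knowing $\mu$, $\sigma$ and $f$ therefore costs only a constant factor.

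These are worst-case results, and the least favorable covariance depends on $(n,m,M)$. The estimator uses the constants that define the model, and no efficient algorithm for it is given. Paths with $\alpha\le1/2$ and unequal numbers of training measurements are not covered.

# Supplement: Estimation Details and Proofs

## S.1 Notation and estimation of the population quantities

Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$, $\|\cdot\|_{\rm tr}$ for the operator, Hilbert–Schmidt and trace norms.

A *level* is a power of two. For a level $K$, let $V_K$ consist of the functions that are polynomials of degree less than $q=\lceil\alpha\rceil$ on each of $K$ equal cells $I$. Let $P_K$ be the orthogonal projection onto $V_K$, and let $Q_K=I-P_K$. Then $\sup_t\|P_K(t,\cdot)\|^2\lesssim K$ and $\|P_Kg\|_\infty\lesssim\|g\|_\infty$.

Put $\|g\|_{\alpha,K}^2=\|g\|_\infty^2+\sum_I\|g\|^2_{H^\alpha(I)}$. This is nonincreasing in $K$ and is $\lesssim\|g\|_\alpha^2$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) gives
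$$\|Q_Kg\|^2\le K^{-1}\sum_I\sup_I|Q_Kg|^2\lesssim K^{-2\alpha}\|g\|_{\alpha,K}^2. \tag{S.1}$$
For $B=\Gamma^{1/2}$, assumption (X2) implies $\|Bh\|_\alpha\lesssim\|h\|$ and $\|Q_KB\|_{\rm HS}\lesssim K^{-\alpha}$.

Since $\bar D^{2\alpha+2}\le nm$ and $\bar D^{4\alpha+3}\le nm^2$,
$$a_\tau\le2d_\tau\bar D^{-2\alpha-2}\qquad(1\le\tau\le\bar M). \tag{S.2}$$
Hence $\rho(M)\lesssim M^{-r}$ for $M\le\bar M$. Directly from (2.2), $\rho(M)\ge M^{-r}$ for $M\ge\bar M$.

The estimator is defined for $n\ge n_0$, a large constant. It combines medians of means taken in every direction (Lugosi and Mendelson, 2019; Mendelson and Zhivotovskiy, 2020; Depersin, 2020) with a choice of level in the manner of Lepski (1991). For $c\in\mathbb R$ and $u\in L^2$, put
$$\Omega_\theta(c,u)=(c+\langle u,\mu\rangle)^2+\langle u,\Gamma u\rangle,\qquad\Omega^+_\theta(c,u)=\Omega_\theta(c,u)+\|u\|^2/m.$$
Let $C_1,C_2$ be the constants of Lemma 3, and let $c_0=\min\{1/(4C_1),1/(4C_2)^2\}$. Let $\bar K$ be the largest level not exceeding $\min\{c_0n,(nm)^{1/(2\alpha+1)}\}$.

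At each level $K\le\bar K$, form $C_1K$ disjoint blocks of $2\ell$ subjects, where $\ell=\lfloor n/(2C_1K)\rfloor$. Within a block, the times of the first $\ell$ subjects give the weight function $\hat w$ of Lemma 1, which approximates $1/f$. Over the other $\ell$ subjects, average
$$U_i=\frac1{m(m-1)}\sum_{j\ne l}\{c+(u\hat w)(T_{ij})Y_{ij}\}\{c+(u\hat w)(T_{il})Y_{il}\}.$$
Let $\hat\Omega_K(c,u)$ be a median of the block averages. Say that $\theta'$ *passes level $K$* if
$$|\hat\Omega_K-\Omega_{\theta'}|<C_2(K/n)^{1/2}\,\Omega^+_{\theta'}\quad\text{on }(\mathbb R\times V_K)\setminus\{0\}.$$
Let $\kappa(\theta')\le2\bar K$ be the smallest level such that $\theta'$ passes every level $K$ with $\kappa(\theta')\le K\le\bar K$.

A second statistic determines the error variance. Put $\tau_0=\min(m,M)$. If $m\ge3$, take a level $K^\circ\asymp\tau_0^{1/(2\alpha)}$ and set $Q=Q_{K^\circ}$. If $m=2$, set $K^\circ=1$ and $Q=I$. Lemma 2 provides an estimate $\hat v$ of
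$$v_\theta(t)=\sigma^2+E\{(QX)(t)\}^2.$$
Define $\hat\theta\in\Theta$ to minimize, to within $1$,
$$\kappa(\theta')^{2\alpha}+\|\hat v-v_{\theta'}\|^2/\rho(\tau_0). \tag{S.3}$$
The criterion is upper semicontinuous in $(\mu',\Gamma',v_{\theta'})$ for the $L^2$ norms. A measurable choice is therefore obtained by searching a countable dense subset.

## S.2 Proofs of the upper bounds

The lemmas used here are proved in Section S.4.

If $n<n_0$ or $M>\bar M$, the claimed rates are of order $M^{-r}$ in Theorems 1 and 2, and of order one in Theorem 3. Take the smoother $\hat X$ of Lemma 2(a) and the point mass at $\hat X$. Both risks are then at most $E\|\hat X-X^*\|^2\lesssim M^{-r}$. So assume $n\ge n_0$ and $M\le\bar M$.

Write $\theta'=\hat\theta$ and mark all quantities computed from it by a prime. Put
$$\Delta=\Gamma'-\Gamma,\quad\delta=\mu'-\mu,\quad s=\sigma'^2-\sigma^2,\quad G_\tau=I+\tau\Gamma,\quad C_\tau=\Gamma G_\tau^{-1},$$
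$$F_\tau=C'_\tau-C_\tau=G_\tau'^{-1}\Delta G_\tau^{-1},\qquad g_\tau(t)=F_\tau(t,t)+s,$$
$$\mathcal J_\tau=\tau\|G_\tau'^{-1/2}\Delta G_\tau^{-1/2}\|_{\rm HS}^2+\|G_\tau'^{-1/2}\delta\|^2.$$
The operator $C_\tau=BG_\tau^{-1}B$ has a continuous kernel. It is the conditional covariance of $X$ observed in white noise of variance $1/\tau$. From $\Delta=G'_\tau F_\tau G_\tau$ and $\|BG_\tau^{-1/2}\|_{\rm op}\le\tau^{-1/2}$,
$$\Delta=F_\tau+\tau\Gamma'F_\tau+\tau F_\tau\Gamma+\tau^2\Gamma'F_\tau\Gamma, \tag{S.4}$$
$$\max\{\tau\|F_\tau\|_{\rm HS}^2,\ \tau^2\|B'F_\tau\|_{\rm HS}^2,\ \tau^2\|F_\tau B\|_{\rm HS}^2,\ \tau^3\|B'F_\tau B\|_{\rm HS}^2\}\le\mathcal J_\tau. \tag{S.5}$$
Also, for $x\in H^\alpha$ and $h=G_\tau'^{-1}x$,
$$x=h+\tau\Gamma'h,\qquad\|h\|^2+\tau\|B'h\|^2=\|G_\tau'^{-1/2}x\|^2. \tag{S.6}$$

Let $\zeta=\max\{\kappa(\theta),\kappa(\theta')\}^{2\alpha}+\|v_{\theta'}-v_\theta\|^2/\rho(\tau_0)$. Comparing (S.3) at $\theta'$ and at $\theta$, and using Lemmas 2 and 3, gives $E\zeta\lesssim1$.

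For $m\le\tau\le\bar M$, inequality (S.2) gives $d_\tau^{1-2\alpha}/n\le d_\tau a_\tau\lesssim a_\tau^r$. Since $a_\tau$ is increasing, $\rho(\tau)\lesssim\rho(M)$ on $[\tau_0,M]$. Lemmas 4 and 5 now yield
$$\mathcal J_\tau\lesssim\zeta\rho(\tau)\quad(1\le\tau\le\bar M),\qquad\|g_M\|^2\lesssim\zeta\rho(M). \tag{S.7}$$
In the rest of this section, expectations are conditional on the training sample and $F=F_M$. Every bound is linear in $\zeta$, so taking a final expectation completes each proof.

**Proof of the upper bound in Theorem 1.** Put $U'=I-A'S$. The conditional covariance has the two standard representations
$$\Xi'=(U'B')(U'B')^*+\sigma'^2A'A'^*=B'\{I+\sigma'^{-2}(SB')^*SB'\}^{-1}B'.$$
By the second, $\|\Xi'\|_{\rm op}=\sup_h\|B'h\|^2/(\|h\|^2+\sigma'^{-2}|SB'h|^2)$. With $\Lambda$ from Lemma 6, the first then gives
$$\|U'B'\|_{\rm op}^2+\|A'\|_{\rm op}^2\lesssim\Lambda/M.$$
Apply $U'$ to (S.6) with $\tau=M$ and use Lemma 6. This gives
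$$E\|U'x\|^2\lesssim\|G_M'^{-1/2}x\|^2\qquad(x\in H^\alpha). \tag{S.8}$$

Next,
$$\tilde X'-\tilde X=U'\delta+(A'-A)(\mathbf Y^*-S\mu),\qquad(A'-A)\Sigma=U'\Delta S^*-sA'.$$
Insert (S.4), and use $\|(SB)^*\Sigma^{-1/2}\|_{\rm op}\le1$ and $\|\Sigma^{-1/2}\|_{\rm op}\lesssim1$. Then
$$\begin{aligned}\|(A'-A)\Sigma^{1/2}\|_{\rm HS}^2\lesssim{}&\|FS^*\|_{\rm HS}^2+\frac\Lambda M\|SFS^*+sI\|_{\rm HS}^2+M\Lambda\|B'FS^*\|_{\rm HS}^2\\&+M^2\|FB\|_{\rm HS}^2+M\Lambda\|SFB\|_{\rm HS}^2+M^3\Lambda\|B'FB\|_{\rm HS}^2.\end{aligned}$$
Each squared norm containing $S$ is a sum of functions of one or two times. The diagonal entries of $SFS^*+sI$ are $g_M(T_j)$. Lemma 6, (S.5) and (S.8) therefore give
$$E\|\tilde X'-\tilde X\|^2=E\|U'\delta\|^2+E\|(A'-A)\Sigma^{1/2}\|_{\rm HS}^2\lesssim\mathcal J_M+\|g_M\|^2\lesssim\zeta\rho(M). \tag{S.9}$$
∎

**Proof of Proposition 1.** The preceding calculation involves only first and second moments. Lemmas 2 and 3 use only the stated fourth moment conditions. The smoother of Lemma 2(a) is linear in $\mathbf Y^*$ given the times, so $E\|\hat X-\tilde X\|^2\le E\|\hat X-X^*\|^2$ still holds. ∎

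**Proof of the upper bound in Theorem 2.** The coupling below is the Gaussian case of the martingale embedding given by stochastic localization (Eldan, 2013; Eldan, Mikulincer and Zhai, 2020).

Take a cylindrical Wiener process $\omega$ on $L^2$ and a standard normal vector $z\in\mathbb R^M$, independent of each other and of the data. Since $\int_0^\infty C_\tau^2\,d\tau=\Gamma$, the elements
$$x=\int_0^\infty C_\tau\,d\omega_\tau,\qquad x'=\int_0^\infty C'_\tau\,d\omega_\tau$$
have laws $N(0,\Gamma)$ and $N(0,\Gamma')$. In particular they lie in $H^\alpha$. Given the times, $e=x-A(Sx+\sigma z)$ has law $N(0,\Xi)$, and its analogue $e'$ has law $N(0,\Xi')$. Thus the risk is at most (S.9) plus $E\|e'-e\|^2$, where
$$e'-e=U'(x'-x)-(A'-A)(Sx+\sigma z)-(\sigma'-\sigma)A'z.$$
The middle term is bounded in (S.9). Put $\mathcal I=\int_M^\infty\|F_\tau\|_{\rm HS}^2\,d\tau$.

For the first term, (S.8) and the identity $\int_0^MG_\tau^{-2}\,d\tau=MG_M^{-1}$ give
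$$E\|U'(x'-x)\|^2\lesssim\int_0^M\|G_M'^{-1/2}\Delta G_\tau^{-1}\|_{\rm HS}^2\,d\tau+\mathcal I\le\mathcal J_M+\mathcal I.$$

For the last term, $\|A'\|_{\rm HS}^2\lesssim\operatorname{tr}\Xi'\lesssim1$ and $|s|\le\|g_M\|+|\operatorname{tr}F_M|$. Since $\operatorname{tr}C_M=\int_M^\infty\|C_\tau\|_{\rm HS}^2\,d\tau\le L$, the Cauchy–Schwarz inequality gives $|\operatorname{tr}F_M|^2\lesssim\mathcal I$.

It remains to bound $\mathcal I$. For every level $K$, $\operatorname{tr}C_\tau\lesssim K/\tau+K^{-2\alpha}$, so $\operatorname{tr}C_{\bar M}\lesssim\bar D^{-2\alpha}$. By (S.5), (S.7) and (S.2),
$$\mathcal I\lesssim\zeta\int_M^{\bar M}\rho(\tau)\frac{d\tau}\tau+\operatorname{tr}(C_{\bar M}+C'_{\bar M})\lesssim\zeta\Big(\frac{D^{1-2\alpha}}n+\bar D^{-2\alpha}\Big).$$
By (S.2), the last expression also bounds $\zeta\rho(M)$ up to a constant. As $n^{-2\alpha}\le D^{1-2\alpha}/n$, it has the asserted order. ∎

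**Proof of the upper bound in Theorem 3.** Let $\hat{\mathcal F}$ be the conditional law computed from $\theta'$. By Pinsker's inequality and the chain rule, it suffices to bound the expected Kullback–Leibler divergence between the laws of all $2M$ values given the times. Let $S$ and $\Sigma$ now refer to all $2M$ times. The divergence is at most
$$\tfrac12\|\Sigma'^{-1/2}(S\Delta S^*+sI)\Sigma^{-1/2}\|_{\rm HS}^2+\tfrac12|\Sigma'^{-1/2}S\delta|^2. \tag{S.10}$$
By (S.4), and by (S.6) with $x=\delta$, this is bounded by a constant times
$$\|SFS^*+sI\|_{\rm HS}^2+M^2\|B'FS^*\|_{\rm HS}^2+M^2\|SFB\|_{\rm HS}^2+M^4\|B'FB\|_{\rm HS}^2+|Sh|^2+M^2\|B'h\|^2.$$
Its expectation is $\lesssim M(\mathcal J_M+\|g_M\|^2)\lesssim\zeta M\rho(M)$. ∎

## S.3 Proofs of the lower bounds

All three proofs use processes whose smooth components are tilted into a block of finer functions. Such tilts are familiar from lower bounds for principal components; see Yan and Yao (2026).

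**The alternatives.** Take $f=1$, $\mu=0$ and $\sigma=\sigma_0$. Let $J$ and $K\ge64J$ be positive integers. Let $\Phi_1:\mathbb R^J\to L^2$ map the coordinate vectors to normalized, rescaled copies of a fixed smooth bump, supported in $J$ equal cells of $[0,1/2]$. Define $\Phi_2:\mathbb R^K\to L^2$ in the same way on $[1/2,1]$. Both maps are isometries, and $\|\Phi_1x\|_\alpha\lesssim J^\alpha|x|$ and $\|\Phi_2y\|_\alpha\lesssim K^\alpha|y|$.

For independent standard normal vectors $\xi,\xi'$ and $\iota\in\{0,1\}$, put
$$X=\lambda^{1/2}\{\Phi_1\xi+\Phi_2(\Psi\xi+\iota\xi')\},\qquad\lambda=c_1J^{-2\alpha-1},$$
where $\Psi$ is a $K\times J$ matrix with entries $\pm b$.

At least half of these matrices satisfy $\|\Psi\|_{\rm op}\le CbK^{1/2}$ (Vershynin, 2012, Theorem 5.39). By Hoeffding's inequality, a Hamming ball of radius $JK/4$ contains a fraction at most $e^{-JK/8}$ of all the matrices. A greedy selection therefore gives a family $\mathcal P$ that obeys the operator norm bound and satisfies
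$$\log|\mathcal P|\ge JK/16,\qquad b^2JK\le\|\Psi-\Psi'\|_{\rm HS}^2\le4b^2JK\quad(\Psi\ne\Psi').$$
Three choices of the parameters are needed. Case III is used only when $D\le(nm^2)^{1/(4\alpha+3)}$.

| Case | $\iota$ | $J$ | $K$ | $b^2$ | order of $\lambda b^2JK$ |
|---|---|---|---|---|---|
| I | 0 | $\lfloor D\rfloor$ | $64\lceil J\vee a_M^{-1/(2\alpha+1)}\rceil$ | $c_2J^{2\alpha}K^{-2\alpha-1}$ | $M^{-r}\wedge a_M^r$ |
| II | 1 | $\lfloor D\rfloor$ | $64J$ | $c_2/(n\vee J)$ | $M^{-r}\wedge(D^{1-2\alpha}/n)$ |
| III | 0 | $\lfloor(nm^2)^{1/(4\alpha+3)}\rfloor$ | $64J$ | $c_2J^{2\alpha}K^{-2\alpha-1}$ | $(nm^2)^{-2\alpha/(4\alpha+3)}$ |

Since $E\|X\|_\alpha^2\lesssim\lambda\{J^{2\alpha+1}+K^{2\alpha+1}(b^2J+\iota)\}$, a small fixed $c_1$ ensures (X2) for all $c_2\le1$. The constant $c_2$ is chosen last, and the intermediate constants below do not depend on it. In all cases $M\lambda\lesssim1$ and $b^2K\lesssim c_2$, so $\|\Psi\|_{\rm op}\le1$ for small $c_2$.

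**Divergences.** Revealing $\xi$ and $\xi'$ shows that a subject with $m$ measurements contributes Kullback–Leibler divergence $\lesssim m\lambda b^2JK$.

The bumps have disjoint supports and all rows of $\Psi$ have the same norm. Hence $\Gamma(t,t)$ does not depend on $\Psi$, and (S.10) gives a second bound for that contribution, $Cm^2\|\Delta\|_{\rm HS}^2\lesssim m^2\lambda^2b^2JK$. In Case II, even a complete trajectory contributes only $\|\Psi-\Psi'\|_{\rm HS}^2/2$.

Substituting the values in the table, the divergence of the training sample is $\lesssim c_2JK$ in every case. A new subject contributes $\lesssim b^2JK\lesssim c_2K$.

**The predictive mean.** Consider Cases I and II. The matrices $H_l=(S\Phi_l)^*S\Phi_l$ are diagonal, and $(S\Phi_2)^*S\Phi_1=0$. Let $\mathcal E$ be the event that $H_1\ge cMI$ and $\iota H_2\le CMI$.

For suitable $c$ and $C$, one has $P(\mathcal E)\gtrsim1$. For large $M$ this follows from Bernstein's inequality and a union bound, because $M/J\ge J^{2\alpha}$ and $M/J\to\infty$. For bounded $M$ the second condition is automatic, and the first has positive probability because $J\le M$.

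Put $x=E(\xi\mid\mathbf Y^*,\mathbf T^*)$ and $y=\Psi x$. The identity $\sigma^2\Sigma^{-1}\mathbf Y^*=\mathbf Y^*-S\tilde X$ gives
$$x=\lambda^{-1/2}\Phi_1^*\tilde X,\qquad y=\lambda^{-1/2}(I+\iota\lambda\sigma^{-2}H_2)\Phi_2^*\tilde X-\iota\lambda^{1/2}\sigma^{-2}(S\Phi_2)^*\mathbf Y^*. \tag{S.11}$$
These maps from $\tilde X$ to $(x,y)$ do not involve $\Psi$. On $\mathcal E$ their Lipschitz constants are $\lesssim\lambda^{-1/2}$.

Given the times, $x$ is centered Gaussian with covariance at most $I$. On $\mathcal E$ its covariance is at least $\lambda H_1(\lambda H_1+\sigma^2I)^{-1}\gtrsim I$, the value obtained by conditioning on the measurements in $[0,1/2]$ alone.

**Proof of the lower bounds in Theorems 1 and 2.** Let an estimator have maximal risk $R$ on $\mathcal P$. Apply it, with the same training sample, to each of $N=C_3J$ independent new subjects. The aim is to construct observable pairs $(\hat x_i,\hat y_i)$ and unobserved pairs $(x_i,y_i)$ such that
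$$y_i=\Psi x_i,\qquad E(|\hat x_i-x_i|^2+|\hat y_i-y_i|^2)\lesssim R/\lambda, \tag{S.12}$$
where the $x_i$ are i.i.d., uniformly sub-Gaussian, and satisfy $Ex_ix_i^T\gtrsim I$.

For an estimator $\hat X$ of the center, in Cases I and II, apply the maps (S.11) to $\tilde X$ and to $\hat X$. Set all four vectors to zero outside $\mathcal E$.

For an estimator $\hat{\mathcal G}$, in Case III, draw a curve from $\hat{\mathcal G}$ for each new subject. Couple it optimally with a draw from that subject's true predictive distribution, independently across subjects given the data. Such couplings can be selected measurably (Villani, 2009, Corollary 5.22). Unconditionally, the draws from the true predictive distributions are i.i.d. copies of $X$. Applying $\lambda^{-1/2}(\Phi_1^*,\Phi_2^*)$ to the two curves gives (S.12), with standard normal $x_i$.

Choose $C_3$ so that $\sum_ix_ix_i^T\ge cNI$ with probability at least $7/8$ (Vershynin, 2012, Remark 5.40). Let $\hat\Psi$ minimize $\sum_i|\hat y_i-\Psi'\hat x_i|^2$ over $\Psi'\in\mathcal P$. The triangle inequality gives
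$$\sum_i|(\hat\Psi-\Psi)x_i|^2\lesssim\sum_i(|\hat x_i-x_i|^2+|\hat y_i-y_i|^2). \tag{S.13}$$
The total divergence of all $n+N$ subjects is $\lesssim c_2JK$, hence at most $JK/64$ for small $c_2$. By Fano's inequality, $P_\Psi(\hat\Psi\ne\Psi)\ge1/2$ for some $\Psi$. For this $\Psi$, the left side of (S.13) is at least $cNb^2JK$ with probability at least $3/8$. Therefore $R\gtrsim\lambda b^2JK$.

Cases I and II prove Theorem 1. Since $\mathcal W_2$ dominates the distance between means, $\mathcal R_{\rm W}\ge\mathcal R_{\rm c}$. Together with Case III, this proves Theorem 2 when $D\le(nm^2)^{1/(4\alpha+3)}$. Otherwise $M>\bar M$, and already $\mathcal R_{\rm c}\gtrsim M^{-r}$. ∎

**Proof of the lower bound in Theorem 3.** In Cases I and II, decrease $b$ only as far as needed to have $\varepsilon^2:=M\lambda b^2JK\le c_2$. By the table, it suffices to prove that the risk is $\gtrsim\varepsilon^2$ in each case.

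Fix $\Psi\ne\Psi'$. Let $P_\Psi$ be the law of $(\mathbf Y^*,\mathbf T^*,\mathbf T^+)$, and let primes denote quantities computed from the same data under $\Psi'$. The divergence between the joint laws of these data and $\xi$ is $\lesssim\varepsilon^2$. The conditional laws of $\xi$ are Gaussian with covariance at most $I$. Pinsker's inequality and the chain rule thus give
$${\rm TV}(P_\Psi,P_{\Psi'})\lesssim\varepsilon,\qquad E_\Psi|x-x'|^2\lesssim\varepsilon^2. \tag{S.14}$$

Let $S_+$ evaluate functions at the future times, and consider only the future values at times in $[1/2,1]$. The matrix $H_2^+=(S_+\Phi_2)^*S_+\Phi_2$ is diagonal, so it commutes with $H_2$. Also $\lambda\|S_+\Phi_2\Psi'\|_{\rm HS}^2\lesssim\varepsilon^2$ for all times. By (S.11), on $\mathcal E$ the distance between the two conditional mean vectors satisfies
$$|S_+\Phi_2\Phi_2^*(\tilde X-\tilde X')|\gtrsim\lambda^{1/2}|S_+\Phi_2(y-y')|\ge\chi^{1/2}-C\varepsilon|x-x'|,$$
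where $\chi=\lambda|S_+\Phi_2(\Psi-\Psi')x|^2$.

The lower bound on the covariance of $x$ gives $E(\chi\mid\mathcal E)\gtrsim\varepsilon^2$. Every row of $S_+\Phi_2(\Psi-\Psi')$ has squared norm $\lesssim b^2JK$, so $E(\chi^2\mid\mathcal E)\lesssim\varepsilon^4$. By the Paley–Zygmund inequality and (S.14), for small $c_2$ the means differ by $\gtrsim\varepsilon$ with probability $\gtrsim1$.

Both conditional covariance matrices have operator norm at most $\sigma^2+C\varepsilon^2+\iota\lambda\|H_2^+\|_{\rm op}$. By Bernstein's inequality, this is bounded in probability, uniformly in the parameters. Consider the half-space whose boundary bisects the segment between the two means. It shows that, for constants $c,p>0$ independent of small $c_2$,
$$P_\Psi\{{\rm TV}(\mathcal F^*_\Psi,\mathcal F^*_{\Psi'})>2c\varepsilon\}\ge p. \tag{S.15}$$

Given the training sample, call $\Psi$ *compatible* if $P_\Psi\{{\rm TV}(\hat{\mathcal F},\mathcal F_\Psi^*)>c\varepsilon\}\le p/4$. For small $c_2$, (S.14) and (S.15) show that at most one $\Psi$ is compatible. By Fano's inequality for the training sample, some $\Psi$ is incompatible with probability at least $1/2$ when it is the true parameter. Its risk is at least $pc^2\varepsilon^2/8$. ∎

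## S.4 Auxiliary results and proofs

**Lemma 1.** *From $N\ge1$ independent times with density $f$, one can construct a function $\hat w$ with $0\le\hat w\le4/f_0$ and the following property. If $K^{2\alpha}\lesssim N$ and $u\in V_K$, then*
$$E\langle u(\hat wf-1),g\rangle^2\lesssim N^{-1}\|u\|^2\|g\|_{\alpha,K}^2.$$

*Proof.* Take a level $K_N\asymp N/\log^2(N+1)$. If $K_N<K$, then $N$ is bounded and the claim is immediate. Otherwise, let $N_I$ be the number of times in a cell $I$ of level $K_N$, and let $p_I=\int_If$. On $I$ set
$$\hat w=w_I=\min\Big\{\frac4{f_0},\ \frac{N+1}{K_N(N_I+1)}\Big\}.$$
For $\nu=N_I+1$, binomial identities give
$$E\nu^{-1}=\frac{1-(1-p_I)^{N+1}}{(N+1)p_I},\qquad E\{\nu(\nu+1)\cdots(\nu+l-1)\}^{-1}\le\{(N+1)p_I\}^{-l}.$$
Moreover $\nu^{-2}\le\{\nu(\nu+1)\}^{-1}+3\{\nu(\nu+1)(\nu+2)\}^{-1}$, and truncation does not increase variance. Hence $\operatorname{var}w_I\lesssim K_N/N$. The truncation is active with probability at most $e^{-Np_I/8}$, so $|K_Np_IEw_I-1|\lesssim1/N$.

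Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so distinct $w_I$ have nonpositive covariance. Separating the cells according to the sign of $\int_Iugf$ gives
$$\operatorname{var}\Big(\sum_Iw_I\int_Iugf\Big)\lesssim\frac{K_N}N\sum_I\Big(\int_Iugf\Big)^2\lesssim\frac{\|ug\|^2}N.$$

The function $f/(K_Np_I)-1$ is bounded and integrates to zero on each $I$. With bars denoting cell averages, the bias is therefore
$$\lesssim\|u-\bar u\|\,\|g\|+\|u\|\,\|g-\bar g\|+\|ug\|/N.$$
Here $\|g-\bar g\|\lesssim K_N^{-\min(\alpha,1)}\|g\|_{\alpha,K}\lesssim N^{-1/2}\|g\|_{\alpha,K}$. If $\alpha\le1$, then $u=\bar u$. If $\alpha>1$, then $\|u-\bar u\|\lesssim(K/K_N)\|u\|\lesssim N^{-1/2}\|u\|$. ∎

**Lemma 2.** *(a) There is an estimate $\hat X$, based only on the new subject and linear in $\mathbf Y^*$, with $E\|\hat X-X^*\|^2\lesssim M^{-r}$.*

*(b) For $n\ge2$, there is an estimate $\hat v$ with $E\|\hat v-v_\theta\|^2\lesssim\rho(\tau_0)$.*

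*Proof.* Consider $l$ i.i.d. pairs $(T_j,R_j)$, independent of $\hat w$, with $E(R_j\mid T_j)=g(T_j)$. Call
$$l^{-1}\sum_j\hat w(T_j)R_jP_K(\cdot,T_j)$$
their projection estimate at level $K$. Given $\hat w$, its mean is $P_K(\hat wfg)$. Its integrated variance is $\lesssim(K/l)ER_1^2$, and its pointwise variance is $\lesssim(K/l)\sup_tE(R_1^2\mid T_1=t)$. Summing Lemma 1 over an orthonormal basis of $V_K$ gives
$$E\|P_K\{(\hat wf-1)g\}\|^2\lesssim(K/N)\|g\|_{\alpha,K}^2. \tag{S.16}$$

(a) If $M=1$, take $\hat X=0$. Otherwise use half of the times for $\hat w$, and the remaining measurements for a projection estimate at a level $K\asymp D$. Given $X^*$, the risk is $\lesssim(D/M+D^{-2\alpha})(1+\|X^*\|_\alpha^2)$.

(b) Use half of the subjects for $\hat w$, so that $N\asymp nm$. Suppose first that $m\ge3$. Split the measurements of each remaining subject into three groups of comparable size. The first two groups give projection estimates $\hat X^{(1)},\hat X^{(2)}$ at level $K^\circ$. From the third group, form the projection estimate with responses
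$$R_j=\{Y_j-\hat X^{(1)}(T_j)\}\{Y_j-\hat X^{(2)}(T_j)\}$$
at a level $K'\ge K^\circ$ with $K'\asymp\max\{K^\circ,(nm)^{1/(2\alpha+1)}\}$. Let $\hat v$ be the average of these estimates over subjects.

Put $e=P_{K^\circ}\{(\hat wf-1)X\}$, so that $\|e\|_\infty\lesssim\|X\|_\alpha$. Then
$$E(\hat v\mid\hat w)=P_{K'}\{\hat wf(v_\theta+\beta)\},\qquad\beta=E(e^2-2e\,QX\mid\hat w),$$
and $E\|\beta\|^2\lesssim E\|e\|^2\lesssim K^\circ/N$ by (S.16).

Rescale a cell $I$ of level $K^\circ$ to $[0,1]$. The Bramble–Hilbert lemma and the algebra property of $H^\alpha$ then give $\|(QX)^2\|_{H^\alpha(I)}\lesssim\|X\|_{H^\alpha(I)}^2$. Thus $\|v_\theta\|_{\alpha,K'}\lesssim1$. By (S.1) and (S.16), the expected squared bias is $\lesssim K'^{-2\alpha}+K'/N$.

For the variance, let
$$\psi(t)=E[\{X(t)-\hat X^{(1)}(t)\}^2\mid X,\hat w]\lesssim(QX)^2(t)+e^2(t)+(K^\circ/m)(1+\|X\|_\alpha^2).$$
Then $\|\psi\|_\infty\lesssim1+\|X\|_\alpha^2$, which gives $ER_j^2\lesssim1$ and $E\int\psi^2\lesssim K^\circ/\tau_0$. Conditioning on $X$ and the first two groups shows that one subject contributes expected integrated variance $\lesssim K'/m+E\int\psi^2$. Altogether,
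$$E\|\hat v-v_\theta\|^2\lesssim(nm)^{-r}+\frac{K^\circ}{n\tau_0}\lesssim\rho(\tau_0).$$
If $m=2$, use $R_j=Y_j^2$. The same bounds then hold with $\hat X^{(1)}=\hat X^{(2)}=e=0$. ∎

**Lemma 3.** *There are an integer $C_1$ and a constant $C_2$ with the following property. At each level $K\le\min\{n/(4C_1),(nm)^{1/(2\alpha+1)}\}$, the true $\theta$ fails to pass with probability at most $e^{-K}$. Consequently $E\kappa(\theta)^{2\alpha}\lesssim1$.*

*Proof.* Fix $(c,u)\ne0$ and a block. Given $\hat w$ and $X_i$, the $m$ factors in $U_i$ are i.i.d. with mean $z=c+\langle u\hat wf,X_i\rangle$ and variance $\nu\lesssim\|u\|^2(1+\|X_i\|_\alpha^2)$. Hence $U_i$ has conditional mean $z^2$ and conditional second moment
$$z^4+\frac{4z^2\nu}m+\frac{2\nu^2}{m(m-1)}\le\Big(z^2+\frac{2\nu}m\Big)^2.$$
The fourth moment conditions of Proposition 1, which hold under (X3), imply
$$E(U_i^2\mid\hat w)\lesssim\{E(z^2\mid\hat w)+\|u\|^2/m\}^2.$$

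Since $K^{2\alpha}\lesssim\ell m$, Lemma 1 applies. With probability at least $15/16$,
$$E\{\langle u(\hat wf-1),X\rangle^2\mid\hat w\}\lesssim\|u\|^2/(\ell m).$$
On this event $|E(z^2\mid\hat w)-\Omega_\theta|\lesssim\ell^{-1/2}\Omega_\theta^+$. By Chebyshev's inequality, a block average differs from $\Omega_\theta$ by at least $C\ell^{-1/2}\Omega_\theta^+$ with probability at most $1/8$. Call such a block bad for $(c,u)$.

Whether a block is bad is determined by the signs of two quadratic polynomials in the $p=qK+1$ coordinates of $(c,u)$. For $l=C_1K\ge p$ blocks, there are at most $(32el/p)^p$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Apply the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5). The probability that more than $3/8$ of the blocks are bad for some $(c,u)$ is at most
$$8(32el/p)^pe^{-l/512}.$$
This is at most $e^{-K}$ for a large $C_1$ depending only on $q$. Outside this event, the median satisfies the required inequality with a suitable $C_2$. Finally, $P\{\kappa(\theta)>K\}\le2e^{-K}$ by a union bound over levels. ∎

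The next lemma is deterministic and is the central step of the upper bounds.

**Lemma 4.** *Let $n\ge n_0$. If $\theta,\theta'\in\Theta$ both pass all levels $K$ with $\kappa\le K\le\bar K$, then $\mathcal J_\tau\lesssim\kappa^{2\alpha}\rho(\tau)$ for $1\le\tau\le\bar M$.*

*Proof.* Fix $\tau$ and drop it from the notation. A subscript $K$ on $G$ or $\Gamma$ now means compression to $V_K$. Put $\gamma=1+\tau/m$ and $k=a^{-1/(2\alpha+1)}$. Then $a=d\gamma/(nm)$ and $a^r=ak=k^{-2\alpha}$.

Let $K_0$ be the largest level not exceeding $\min(\bar K,k)$. By (S.2), it exists and
$$d\lesssim K_0\asymp\min(n,k),\qquad K_0^{-2\alpha}\lesssim\rho,\qquad K_0\gamma^2\lesssim n. \tag{S.17}$$
The last inequality is clear for $\tau\le m$. For $\tau>m$, put $x=nm^2/\tau^2\ge d$; then $k^{2\alpha+1}\le xd^{2\alpha}$, so $k\le x$. Also, since $\gamma^2\le1+2\gamma\tau/m$,
$$\frac{d^2\gamma^2}{n\tau}\le\frac{d^{1-2\alpha}}n+2ad\lesssim\rho. \tag{S.18}$$

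The covariance term of $\mathcal J$ equals $\operatorname{tr}\{(G^{-1}-G'^{-1})\Delta\}$, so $\mathcal J\lesssim1$ always. In view of (S.17), this proves the lemma if $\kappa>K_0$. Assume from now on that $\kappa\le K_0$.

*Step 1: relative errors.* For $K\le K_0$ put $\eta_K=3C_2\{\max(K,\kappa)/n\}^{1/2}$. Both parameters pass level $\max(K,\kappa)$, and $C_2c_0^{1/2}\le1/4$. Hence
$$|\Omega_\theta-\Omega_{\theta'}|\le\eta_K\min(\Omega_\theta^+,\Omega_{\theta'}^+)\quad\text{on }\mathbb R\times V_K.$$
Let $\Upsilon(u)=\min(\langle u,\Gamma u\rangle,\langle u,\Gamma'u\rangle)+\|u\|^2/m$. For $u\in V_K$,
$$|\langle u,\Delta u\rangle|\le\eta_K\Upsilon(u),\qquad\langle u,\delta\rangle^2\le\eta_K^2\Upsilon(u). \tag{S.19}$$
The first inequality follows by minimizing over $c$. For the second, subtract the values of $\Omega_{\theta'}-\Omega_\theta$ at $c=-\langle u,\mu\rangle\pm(\langle u,\Gamma u\rangle+\|u\|^2/m)^{1/2}$, and then exchange the roles of $\theta$ and $\theta'$.

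Now $\tau\Upsilon(u)\le\gamma\min(\langle u,Gu\rangle,\langle u,G'u\rangle)$, and $\eta_{K_0}\gamma\lesssim1$ by (S.17). Thus $G_{K_0}\asymp G'_{K_0}$ as quadratic forms.

*Step 2: adding one level.* Consider the splitting $V_K=V_{K/2}\oplus(V_K\ominus V_{K/2})$ for $K\le K_0$, or the splitting $L^2=V_K\oplus V_K^\perp$ for $K=K_0$. Write the compression of $G$ in the corresponding blocks, and put
$$R=G_{21}G_{11}^{-1},\qquad G_{22\cdot1}=G_{22}-RG_{11}R^*,\qquad W=\begin{pmatrix}-R^*\\ I\end{pmatrix}G_{22\cdot1}^{-1/2}.$$
The inverse of this compression is $G_{11}^{-1}+WW^*$, where the first term is extended by zero. Since $G\ge I$ and $W^*GW=I$, one has $G_{22\cdot1}\ge I$ and $\|W\|_{\rm op}\le1$. Therefore
$$\operatorname{tr}(RG_{11}R^*)\le\tau\operatorname{tr}\Gamma_{22}\lesssim\tau K^{-2\alpha}. \tag{S.20}$$
By Step 1, $\tau(\Gamma+\Gamma')_{11}\lesssim G_{11}$. It follows that
$$\operatorname{tr}\{W^*(\Gamma+\Gamma')W\}\le2\operatorname{tr}(\Gamma+\Gamma')_{22}+2\operatorname{tr}\{R(\Gamma+\Gamma')_{11}R^*\}\lesssim K^{-2\alpha}. \tag{S.21}$$
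The same statements hold for the decomposition of $G'$.

Apply them to the splitting of $L^2$. They show that compressing all operators to $V_{K_0}$ changes the covariance term of $\mathcal J$ by $O(K_0^{-2\alpha})=O(\rho)$.

Choose a level $K_1\asymp d$ with $K_1\le K_0$. Put $W_{K_1}=G_{K_1}^{-1/2}$, and let $W_K$ be the operator $W$ for the splitting of $V_K$, $K_1<K\le K_0$. Then $G_K^{-1}=\sum_{K_1\le K'\le K}W_{K'}W_{K'}^*$. By Step 1, the compressed covariance term is at most a constant times
$$\tau\sum_{K,K'}\|W_{K'}^*\Delta W_K\|_{\rm HS}^2\le2\sum_K\|Z_K\|_{\rm HS}^2,\qquad Z_K=\tau^{1/2}G_K^{-1/2}P_K\Delta W_K.$$

*Step 3: summing over levels.* By (S.19), $\|Z_{K_1}\|_{\rm op}\le\eta_{K_1}\gamma\tau^{-1/2}$. Its rank is $\lesssim d$, so $\|Z_{K_1}\|_{\rm HS}^2\lesssim\kappa\rho$ by (S.18).

Let $K>K_1$ and $O=\Gamma_K+I/m$. By (S.19), $P_K\Delta P_K=O^{1/2}HO^{1/2}$ with $\|H\|_{\rm op}\le\eta_K$. Moreover $\tau O\le\gamma G_K$, and $O^{1/2}=O_1\Gamma_K^{1/2}+m^{-1/2}O_2$ for contractions $O_1,O_2$. With (S.21), this gives a decomposition $Z_K=Z'+Z''$ such that
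$$\|Z'\|_{\rm HS}^2\lesssim\frac{\kappa\gamma K^{1-2\alpha}}n,\qquad\|Z''\|_{\rm op}^2\le\frac{\eta_K^2\gamma}m\lesssim\frac{\kappa aK}d.$$

For a level $j$, let $\Pi$ be the orthogonal projection onto $G_K^{-1/2}V_{\min(j,K)}$. Its rank is at most $qj$, and $\|(I-\Pi)G_K^{-1/2}P_KB\|_{\rm HS}\lesssim j^{-\alpha}$. The same bound holds with $B'$ in place of $B$. Since $\Delta=B'B'-BB$, inequality (S.21) yields
$$\|(I-\Pi)Z_K\|_{\rm tr}\lesssim\tau^{1/2}(jK)^{-\alpha}.$$
Now expand, in the Hilbert–Schmidt inner product,
$$\|Z_K\|_{\rm HS}^2=\langle Z_K,Z'\rangle+\langle\Pi Z_K,Z''\rangle+\langle(I-\Pi)Z_K,Z''\rangle.$$
Apply the Cauchy–Schwarz inequality to the first two terms and trace duality to the third. Using $\tau=d^{2\alpha+1}$,
$$\begin{aligned}\|Z_K\|_{\rm HS}^2&\lesssim\|Z'\|_{\rm HS}^2+j\|Z''\|_{\rm op}^2+\|(I-\Pi)Z_K\|_{\rm tr}\|Z''\|_{\rm op}\\&\lesssim\kappa\Big\{\frac{\gamma K^{1-2\alpha}}n+a^r\,\frac Kk\,\frac jd+a^r\Big(\frac kK\Big)^{\alpha-1/2}\Big(\frac dj\Big)^\alpha\Big\}.\end{aligned}\tag{S.22}$$
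Take $j\asymp d(k/K)^{1-1/(4\alpha)}$. The last two terms become $a^r(K/k)^{1/(4\alpha)}$ and $a^r(K/k)^{1/4}$, whose sums over levels $K\le k$ are $\lesssim a^r$. The first terms sum to $\lesssim\gamma d^{1-2\alpha}/n$, which is $\lesssim\rho$ by (S.18). Thus the covariance term is $\lesssim\kappa\rho$.

*Step 4: the mean.* Use the decomposition of Step 2 for $G'$, keeping the same letters. Then
$$\|G'^{-1/2}\delta\|^2=\sum_K\|W_K^*\delta\|^2+\|W^*\delta\|^2,$$
where $W$ belongs to the splitting of $L^2$.

By (S.19) and (S.18), the term for $K_1$ is at most $\eta_{K_1}^2\gamma/\tau\lesssim\kappa\rho$. By (S.19) and (S.21), each later term is $\lesssim\eta_K^2(K^{-2\alpha}+1/m)$. This is dominated by the first two terms in the last line of (S.22).

Finally, (S.19) gives $\|G_{K_0}'^{-1/2}P_{K_0}\delta\|^2\le\eta_{K_0}^2\gamma/\tau\lesssim1/\tau$. With (S.20),
$$\|W^*\delta\|\le\|Q_{K_0}\delta\|+\|RP_{K_0}\delta\|\lesssim K_0^{-\alpha}.$$
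Hence $\mathcal J\lesssim\kappa\rho\le\kappa^{2\alpha}\rho$. ∎

**Lemma 5.** *For all $\theta,\theta'\in\Theta$,*
$$\|g_M\|^2\lesssim\|v_{\theta'}-v_\theta\|^2+\sup_{\tau_0\le\tau\le M}\mathcal J_\tau.$$

*Proof.* First take $\tau=\tau_0$, $F=F_\tau$ and $P=I-Q$. By (S.4), the function $v_{\theta'}-v_\theta-g_\tau$ is the sum of $(Q\mu')^2-(Q\mu)^2$ and the diagonal of the kernel of
$$-PF-QFP+\tau Q\Gamma'FQ+\tau QF\Gamma Q+\tau^2Q\Gamma'F\Gamma Q.$$
The diagonal of a product $O_1O_2^*$ has $L^2$ norm at most $\sup_t\|O_1(t,\cdot)\|\,\|O_2\|_{\rm HS}$, and the roles of $O_1$ and $O_2$ may be exchanged. Use the bounds
$$\sup_t\|P(t,\cdot)\|^2\lesssim\tau,\qquad\sup_t\|(QB)(t,\cdot)\|\lesssim1,\qquad\|QB\|_{\rm HS}^2\lesssim1/\tau,$$
and their analogues for $B'$. By (S.5), each of the five diagonals has squared norm $\lesssim\mathcal J_\tau$. By (S.6) with $x=\delta$,
$$\|(Q\mu')^2-(Q\mu)^2\|^2\lesssim\|Q\delta\|^2\lesssim\|h\|^2+\tau\|B'h\|^2\le\mathcal J_\tau.$$
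This proves the required bound for $g_{\tau_0}$.

For any $\tau\ge1$ and $\|u\|=1$, one has $\|C_\tau u\|\le1/\tau$ and $\|C_\tau u\|_\alpha\lesssim\tau^{-1/2}$. Splitting $C_\tau u$ at a level $K\asymp\tau^{1/(2\alpha)}$ and applying (S.1) gives $\sup_t\|C_\tau(t,\cdot)\|\lesssim\tau^{-1+1/(4\alpha)}$.

Since $\partial_\tau C_\tau=-C_\tau^2$, one has $\partial_\tau g_\tau(t)=\|C_\tau(t,\cdot)\|^2-\|C'_\tau(t,\cdot)\|^2$. Therefore
$$\|\partial_\tau g_\tau\|\lesssim\tau^{-1+1/(4\alpha)}\|F_\tau\|_{\rm HS}\le\tau^{-3/2+1/(4\alpha)}\mathcal J_\tau^{1/2}.$$
This power of $\tau$ is integrable on $[1,\infty)$ because $\alpha>1/2$. Integrating from $\tau_0$ to $M$ completes the proof. ∎

**Lemma 6.** *Let $\Lambda=M\sup_{g\ne0}\|g\|^2/(\|g\|_\alpha^2+|Sg|^2)$. For every nonnegative function $\varphi$ of at most two of the times $T_1,\dots,T_M$, one has $E(\Lambda\varphi)\lesssim E\varphi$.*

*Proof.* Deleting the times on which $\varphi$ depends from $S$ increases $\Lambda$ and makes it independent of $\varphi$. So it suffices to bound the mean of $\Lambda$ after this deletion. Always $\Lambda\le M$, so $M$ may be assumed large.

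Take a level $K\asymp M^{1/(2\alpha)}$. Apply Bernstein's inequality to the cell counts and to the Gram matrices of the orthonormal polynomials on each cell. With probability at least $1-CKe^{-cM/K}$, every cell contains $\lesssim M/K$ times, and $|Su|^2\gtrsim M\|u\|^2$ for all $u\in V_K$.

On this event, (S.1) gives $M\|Q_Kg\|^2+|SQ_Kg|^2\lesssim\|g\|_\alpha^2$. Hence
$$M\|g\|^2\lesssim|SP_Kg|^2+\|g\|_\alpha^2\lesssim|Sg|^2+\|g\|_\alpha^2,$$
so $\Lambda\lesssim1$. The complementary event contributes at most $CMKe^{-cM/K}\lesssim1$ to the mean. ∎
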